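# Inductive Inference without Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilboa and Schmeidler showed that a predictor whose rankings of eventualities respond consistently to the pooling of data must rank by adding up the support lent by individual cases. Their theorem assumes diversity: any four eventualities are ranked in all 24 ways as the data vary. We show that diversity can be dropped when the rankings are continuous and the eventualities form a connected manifold of dimension at least three. It is enough that no two eventualities are always tied and that none is always extreme. Dimension two requires one further mild condition, and in dimension one the result fails. For an arbitrary set of eventualities, it suffices that every triple is ranked in all six ways and that a single quadruple is ranked in 13 ways; 12 is not enough. Both theorems retain the original uniqueness result. The first covers likelihood ranking in every identified, continuous model with positive densities and a connected parameter manifold of dimension at least two. This includes log-concave models, which diversity excludes.

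## 1 Introduction

A simple way to learn from experience is to let each observation award points to each hypothesis, and then to compare totals. Gilboa and Schmeidler (2003; henceforth GS) derived this procedure from qualitative axioms. Three of them concern the consistency of the predictor. The fourth, diversity, asks that data be able to put any four hypotheses in any order. How much does this requirement exclude? Consider three examples.

**Example 1:** A statistician ranks the possible biases of a die by their likelihood. The log-likelihood is concave, so no sample ranks the average of two biases below both of them. Diversity fails.

**Example 2:** An econometrician ranks vectors of regression coefficients by their sums of squared residuals. Diversity fails for the same reason.

**Example 3:** A mechanic ranks twenty possible faults using repeated runs of a test with three possible results. Diversity fails however she weighs the results, because it requires at least four types of observation.

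GS show that their theorem is false if diversity is simply deleted, and they raise the question of other assumptions that would yield the representation. This paper gives two answers.

**The prediction rule** The rule attaches a number $v(x,c)$ to each eventuality $x$ and case $c$. Given a memory $M$ of cases, it orders eventualities by $\sum_{c\in M}v(x,c)$.

**Axiomatization** We keep the order, combination and Archimedean axioms of GS. Theorem 1 applies, as theirs does, to an unstructured set of eventualities. It requires diversity only of triples, together with one quadruple that displays more than half of its orderings.

Theorem 2, the main result, applies to continuous rankings of a connected parameter space. In dimension three or more it makes no demand that any given pair be ranked in both ways. Eventualities may dominate one another, and there may be any number of types of cases. No smoothness or convexity is assumed.

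**Methodological remarks** The closest earlier results relax diversity by adding consistency requirements. O'Callaghan (2021) uses a weak diversity condition together with *prudence*, an axiom on how the rankings extend to hypothetical new types of cases. He characterizes the matrices with no dominated row and no three collinear rows. Perea (2025) studies preferences that depend on beliefs. In the absence of weakly dominated choices, he characterizes expected utility by adding three-choice and four-choice *linear preference intensity*. A working-paper version treats dominated choices by means of signed beliefs. Our theorems identify settings in which the consistency axioms of GS already suffice.

Several ideas in the proofs are borrowed. The pairwise separating vectors, and the task of scaling them consistently, come from GS. Lemma 1 adapts the classical proof of Desargues' theorem by means of a point outside the plane. One counterexample is modeled on the non-Desarguesian plane of Moulton (1902). The use of connectedness in additive representation follows Debreu (1960), and the patching of local representations is in the spirit of Chateauneuf and Wakker (1993).

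Section 2 states the results, Section 3 applies them to likelihood ranking, and Section 4 discusses the axioms. All proofs are in the appendix.

## 2 Model and Results

### 2.1 The framework

The framework is that of GS. There are a set $X$ of *eventualities* and a set of *cases*. A *memory* $M$ is a finite set of cases, and it induces a relation $\succsim_M$ on $X$, with strict part $\succ_M$ and symmetric part $\approx_M$. Two cases have the same *type* if exchanging one for the other never affects a ranking. We maintain the richness assumption of GS: each type contains infinitely many cases.

Let $\mathbb T$ be the set of types. A ranking depends only on the number of cases of each type. We therefore identify memories with finitely supported vectors $M:\mathbb T\to\mathbb Z_+$, and write $t$ for the memory consisting of one case of type $t$. A matrix $v:X\times\mathbb T\to\mathbb R$ *represents* the rankings if, for all $M$, $x$ and $y$,

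$$x\succsim_M y\iff \sum_t M(t)v(x,t)\ \ge\ \sum_t M(t)v(y,t).\tag{$*$}$$

In the language of GS, this is a representation that respects case equivalence. It is *essentially unique* if the representing matrices are exactly those of the form $\lambda v(x,t)+\beta(t)$ with $\lambda>0$.

A strict ordering of finitely many eventualities *occurs* if some memory induces it. A finite set is *diverse* if all of its strict orderings occur. A diverse pair is called *reversible*. A set is *3-diverse* if all of its three-element subsets are diverse.

### 2.2 The axioms

The axioms of GS are the following.

**A1 Order:** Every $\succsim_M$ is complete and transitive.

**A2 Combination:** If $x\succsim_M y$ and $x\succsim_N y$, then $x\succsim_{M+N}y$. The conclusion is strict if either premise is.

**A3 Archimedean Axiom:** If $x\succ_M y$, then for every $N$ there is a positive integer $l$ with $x\succ_{lM+N}y$.

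**A4 Diversity:** Every set of at most four eventualities is diverse.

Our first theorem weakens A4 as follows.

**A4′ Weak Diversity:** $X$ is 3-diverse, and at least 13 strict orderings of some four-element set occur.

Our second theorem uses a topology on $X$ and the following conditions.

**B1 Continuity:** For every $M$, the set $\{(x,y):x\succ_M y\}$ is open.

**B2 Non-triviality:** (a) No two distinct eventualities are tied under every memory. (b) For every $x$ there are $y$, $z$ and $M$ with $y\succ_M x\succ_M z$.

**B3 Non-collinearity:** There is no triple for which the strict orderings that occur are exactly one ordering and its reverse.

When $|X|\ge3$, both B2 and B3 follow from 3-diversity.

### 2.3 The main results

We first recall the theorem to be improved. Domination of rows means coordinatewise weak inequality.

**Theorem (GS).** *A1–A4 hold if and only if the rankings are represented by a matrix in which no row is dominated by an affine combination of at most three other rows. The matrix is essentially unique.*

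**Theorem 1.** *Let $|X|\ge4$. The following are equivalent:*

*(i) the rankings satisfy A1–A3 and A4′;*

*(ii) they are represented by a matrix in which no row is dominated by an affine combination of two other rows, and whose rows do not all lie in a two-dimensional affine plane.*

*In this case the matrix is essentially unique.*

By a manifold we mean a second countable Hausdorff topological manifold, possibly with boundary. Connected open subsets of $\mathbb R^k$, simplices and spheres are examples.

**Theorem 2.** *Let $X$ be a connected manifold of dimension $k\ge2$. Assume B2, and if $k=2$ assume also B3. The following are equivalent:*

*(i) the rankings satisfy A1–A3 and B1;*

*(ii) they are represented by a matrix $v$ such that $v(\cdot,t)$ is continuous for every $t$.*

*In this case the matrix is essentially unique, among all matrices.*

Neither theorem restricts the cardinality of $\mathbb T$.

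### 2.4 Notes on the proof

Each reversible pair has a separating vector $d^{xy}$, determined up to a positive factor. We need points $v(x)$ whose differences have these directions. A diverse triple determines a triangle up to scale and translation. Four such triangles close up into a tetrahedron unless they are coplanar, and a coplanar quadruple can be handled with the help of a fifth point outside its plane. This gives Theorem 1.

In Theorem 2, diverse triples have to be found rather than assumed. We extend the rankings to memories with real, strictly positive weights. An indifference class that is neither best nor worst separates $X$, and so has dimension at least $k-1$. It is then large enough to contain many diverse triples, which determine $v$ near the class. We patch these local solutions, first across levels and then across weights.

### 2.5 Mathematical comments

Theorem 1 applies to any finite number of eventualities, from four upward, with only three types. Choose rows in $\mathbb R^3$ whose coordinates sum to zero, no three collinear, and move one of them slightly off that plane. By contrast, A4 requires four types (O'Callaghan 2021, Proposition 1).

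The hypotheses are sharp in the following respects.

**Proposition 3.**

*(a) Theorem 1 is false with 12 in place of 13.*

*(b) Theorem 2 is false for $k=1$, even if $X$ is 3-diverse.*

*(c) It is false for $k=2$ without B3, even if every pair is reversible.*

*(d) For every $k\ge3$, it is false if either part of B2 is omitted.*

## 3 Axiomatization of Likelihood Ranking

Let $X$ be a set of theories. As GS observe, exponentiating $(*)$ gives a comparison of likelihoods. Their diversity axiom excludes many standard statistical models. Conditions B2 and B3 hold automatically in such models.

**Proposition 4.** *Let $X$ be a connected manifold of dimension at least two. Let $p(\cdot\mid x)$, $x\in X$, be strictly positive densities of pairwise distinct distributions with respect to a common measure. Suppose that $p(c\mid x)$ is continuous in $x$ for each $c$. Then the rankings by $\prod_{c\in M}p(c\mid x)$ satisfy A1–A3 and B1–B3. If $X$ is convex and $\log p(c\mid x)$ is concave in $x$, they violate 3-diversity, and hence A4.*

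Thus Theorem 2 covers Examples 1 and 2. As in GS, the axioms yield the product form, and we make no claim that the functions $\exp v(x,\cdot)$ can always be normalized simultaneously to integrate to one.

## 4 Discussion of the Axioms

**Non-triviality** Part (a) of B2 says that the parameter is identified. Without it the dimension of $X$ would be meaningless, since one could add coordinates that the predictor ignores. Part (b) excludes eventualities that behave as if their scores were infinite.

**Prudence** O'Callaghan's conditional-2-diversity places each member of each triple strictly between the other two under some memory. It therefore implies B2 and B3. For continuous rankings of a connected manifold of dimension at least two, his representation consequently holds without the prudence axiom.

**Scope** The theorems do not characterize all additive rules. Finite sets with non-diverse triples, and single-peaked rankings of an interval, fall outside both. The additional axioms of O'Callaghan and Perea remain relevant in such settings.

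## Appendix: Proofs

### Preliminaries

Assume A1–A3. By A3, a strict comparison under the empty memory holds under every memory. We thus lose no strict ordering by considering only non-empty memories, and we do so unless we say otherwise.

Restricting the rankings to a subset of $X$ can only merge types, and it preserves richness and A1–A3. We use the theorem of GS for subsets with two or three elements.

There are vectors $d^{xy}=-d^{yx}\in\mathbb R^{\mathbb T}$ such that

$$x\succsim_M y\iff d^{xy}\cdot M\ge0.\tag{1}$$

For a reversible pair this follows from the theorem of GS, which also shows that the pair is tied under the empty memory. For any other pair, let $d^{xy}(t)\in\{1,0,-1\}$ record the comparison under $t$, and apply A2.

Consider a reversible pair, with $d=d^{xy}$ scaled so that $d(s)=1$ and $d(s')<0$ for some types $s,s'$. Finitely many strict comparisons, under memories supported on $\{s,s'\}$, locate $d(s')$ to any given accuracy. The numbers $a+b\,d(s')$ with rational $a,b\ge0$ are dense in $\mathbb R$. Hence finitely many further strict comparisons, on $\{s,s',t\}$, locate $d(t)$ to any given accuracy. It follows that $d^{xy}$ is unique up to a positive factor. Under B1 it also follows that, with this scaling, each coordinate of $d^{xy}$ is continuous near the given pair.

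A map $\phi$ into $\mathbb R^{\mathbb T}$ *fits* $(x,y)$ if $\phi(x)-\phi(y)=\lambda d^{xy}$ for some $\lambda>0$. It fits a set if it fits all pairs in the set. A *homothety* is a map $e\mapsto\lambda e+\beta$ with $\lambda>0$. Two maps are *homothetic* if a homothety carries one to the other.

For a diverse triple $\{x,a,b\}$, the theorem of GS gives:

$$d^{ax},d^{xb}\text{ are independent, and }d^{ab}=\lambda d^{ax}+\mu d^{xb}\text{ with }\lambda,\mu>0.\tag{2}$$

So if $\phi$ fits $(a,b)$, exactly one value of $\phi(x)$ makes it fit the triple. We call this value the *triangulation* of $x$ from $a,b$. Triangulation commutes with homotheties.

The *rank* of a 3-diverse set is the dimension of the span of its vectors $d^{xy}$. By (2), the vectors with one fixed endpoint have the same span.

**Lemma 1.** *Let $Y$ be 3-diverse, with $|Y|\ge3$. If every four-element subset of $Y$ can be fitted, or if $Y$ has rank at least three, then $Y$ can be fitted. Any two maps that fit $Y$ are homothetic.*

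**Proof:** Fit one pair $a,b$ and triangulate all other points from it. Up to a homothety, this is the only candidate. If every quadruple $\{a,b,x,y\}$ can be fitted, the candidate fits it, and so fits $Y$. It remains to fit a quadruple $Q=\{x,y,z,w\}$ when $Y$ has rank at least three.

Suppose $Q$ has rank three. Triangulate $z$ and $w$ from $x,y$. Then $\phi(z)-\phi(w)$ lies in both $\operatorname{span}(d^{zx},d^{xw})$ and $\operatorname{span}(d^{zy},d^{yw})$. These planes are distinct, and both contain $d^{zw}$. So $\phi(z)-\phi(w)$ is a multiple of $d^{zw}$. The multiple is positive, since both vectors are positive combinations of $d^{zx}$ and $d^{xw}$.

Suppose $Q$ has rank two. Choose $p\in Y$ with $d^{px}$ outside the span of $Q$, and triangulate $y,z,w$ from $p,x$. Any two of $y,z,w$ form, with $p$ and $x$, a quadruple of rank three. By the previous paragraph, the map fits $Q$. □

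### Proof of Theorem 1

Assume (i). Six non-zero vectors in a plane admit at most 12 strict sign patterns. Hence the quadruple in A4′ has rank three, and Lemma 1 gives an essentially unique representing matrix whose rows are not coplanar.

For any representing matrix $v$ and finite $Y\subset X$, let $\Gamma_Y$ be the convex cone generated by the columns of $v$ in $\mathbb R^Y$ modulo constant vectors. By rational approximation, an ordering of $Y$ occurs if and only if $\Gamma_Y$ meets the corresponding open chamber.

For a triple, every closed half-plane through the origin misses a chamber. So $Y$ is diverse if and only if $\Gamma_Y$ is the whole plane. Equivalently, there is no $c\ne0$ with $\sum_y c_y=0$ and $\sum_y c_yv(y,\cdot)\le0$. Dividing by a positive $c_y$ shows that this is the domination condition in (ii). Thus (i) implies (ii), and (ii) implies 3-diversity. Clearly (ii) also implies A1–A3.

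Finally, assume (ii) and take $Y=\{x,y,z,w\}$ with affinely independent rows. The cone $\Gamma_Y$ is three-dimensional and projects onto the whole plane of each triple. Its interior therefore does so too, and meets the line on which that triple is tied.

The tie planes of the pairs in $\{x,y,z\}$ divide the interior into six regions. Add the tie planes of $wx$, $wy$ and $wz$ in turn. Within the interior, each is cut by the first three planes along at least two distinct lines, so it adds at least three regions. At least 15 orderings occur. □

### Proof of Theorem 2

It is immediate that (ii) implies (i). Assume (i).

Call a subset of $X$ *thin* if its topological dimension is at most $k-2$. Points are thin, subsets of thin sets are thin, and non-empty open sets are not. We use three facts from Hurewicz and Wallman (1941, Theorems III.2, IV.4 with its corollaries, and VI.8).

- **(D1)** A countable union of closed thin sets is thin.
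- **(D2)** Removing a thin set does not disconnect a connected open subset of $X$. (If $X$ has a boundary, apply this to the dense interior.)
- **(D3)** A compact set that is not thin contains a connected set that is not thin.

We also use the fact that a continuous weak order on a second countable space has a continuous utility function (Debreu 1964).

**Step 1: Reduction to countably many types.**

By B1 and the Lindelöf property of $X^2$ and $X^3$, there is a countable $T_0\subset\mathbb T$ with the following property. Every strict ordering of a pair or triple that occurs at all occurs under a memory supported on $T_0$. All the hypotheses therefore survive restriction to a countable $T\supset T_0$.

Suppose that existence and uniqueness hold for each such $T$. Fix a matrix for $T_0$ in which one chosen row is zero. For each $T$, exactly one representing matrix extends it and keeps that row zero. These matrices are compatible, and their union gives existence and uniqueness for $\mathbb T$.

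From now on we work with a countable set $T$ of types.

**Step 2: Weighted memories.**

Choose types $s_n$ and compact sets $Q_n\subset\{(x,y):x\succ_{s_n}y\}$, for $n=1,2,\dots$, whose interiors cover $\bigcup_s\{(x,y):x\succ_s y\}$. By A2, A3, B1 and compactness, there are integers $l_{nt}\ge1$ such that $x\succ_{l_{nt}s_n+t}y$ throughout $Q_n$. That is,

$$d^{xy}(t)>-l_{nt}\,d^{xy}(s_n)\qquad\text{on }Q_n.\tag{3}$$

Enumerate $T$ as $t_1,t_2,\dots$ and put $\omega(t_j)=2^{-j}/\max_{n\le j}l_{nt_j}$. Then $\sum_t\omega(t)l_{nt}<\infty$ for every $n$.

Let $E$ be the Banach space of vectors with finite norm $\|e\|=\sum_t\omega(t)|e(t)|$. Its dual $E^*$ has norm $\|I\|=\sup_t|I(t)|/\omega(t)$. Define the open convex cone

$$K=\{I\in E^*:\ \inf_t I(t)/\omega(t)>0\}.$$

Near a reversible pair, apply (3) to both $(x,y)$ and $(y,x)$, using the scaling in the Preliminaries. This bounds $|d^{xy}|$ by a fixed element of $E$. By dominated convergence, $d^{xy}$ is norm-continuous there. The vectors of the other pairs are bounded, so they also lie in $E$.

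By B2(a) we may rescale so that $\|d^{xy}\|=1$ whenever $x\ne y$. Then $d^{xy}$ is continuous on the open set of reversible pairs. Diverse triples also form an open set, and triangulation is continuous on it.

For $I\in K$, define $x\succsim_I y$ by $d^{xy}\cdot I\ge0$. Distinct points are tied at some $I\in K$ if and only if they are reversible. Finitely many strict comparisons that hold at $I$ hold together under some memory: truncate $I$, approximate it by a rational vector, and clear denominators.

**Lemma 2.** *The set $\{(x,y,I):x\succ_I y\}$ is open in $X^2\times K$, and each $\succ_I$ is transitive.*

**Proof:** Let $x\succ_I y$. Then $(x,y)$ is interior to some $Q_n$. Choose $\rho>0$ so that $I'=I-\rho s_n$ lies in $K$ and $d^{xy}\cdot I'>0$. Next choose $\eta>0$ and a finitely supported rational vector $M$ with

$$0\le M\le I'-\eta\omega,\qquad d^{xy}\cdot M>0,\qquad \sum_t l_{nt}\,(I'+\eta\omega-M)(t)\le\rho .$$

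If $\|J-I\|<\eta$, then $J=M+\rho s_n+N$ with $0\le N\le I'+\eta\omega-M$. By (3), $d^{x'y'}\cdot J\ge d^{x'y'}\cdot M$ for $(x',y')\in Q_n$. By B1, the right side is positive near $(x,y)$. This proves openness.

If $x\succ_I y\succ_I z$, the same holds at all $J$ near $I$. No memory induces a strict cycle, so $d^{xz}\cdot J\ge0$ for these $J$. Since $d^{xz}\ne0$, we get $d^{xz}\cdot I>0$. □

**Step 3: The extended rankings are weak orders.**

Transitivity of $\succsim_I$ needs proof, because the set on which a pair is tied may contain no rational points.

For a unit vector $d\in E$ with entries of both signs, put $H_d=\{J\in K:d\cdot J=0\}$. This is a non-empty open subset of the kernel of $d$. A vector of $E$ that vanishes on a non-empty open part of $H_d$ is a multiple of $d$.

Call a subset of $X$ a *line* if, for some such $d$, its members are pairwise tied throughout $H_d$. By Lemma 2, the closure of a line is a line. By (2), a line contains no diverse triple.

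Closed lines are thin. If $k=2$, B3 limits a line to two points. If $k\ge3$, take a memory $M$ with $d\cdot M\ne0$. A continuous utility for $\succsim_M$ is injective on the line, so each compact subset of the line has dimension at most one, and (D1) applies.

**Lemma 3.** *For every $y$ and every such $d$, the set $R(y,d)=\{y\}\cup\{r:d^{yr}=d\}$ is closed and thin.*

**Proof:** Write $R=R(y,d)$. A point $r$ is in $R$ if and only if $y\succsim_J r$ whenever $d\cdot J>0$, and $r\succsim_J y$ whenever $d\cdot J<0$, for $J\in K$. So $R$ is closed.

Consider the following condition, which is closed in $(q,J)$:

$$q\succsim_J r\ \text{ for all }r\in R,\qquad\text{or}\qquad r\succsim_J q\ \text{ for all }r\in R.\tag{4}$$

Let $q\notin R\cup R(y,-d)$. Then $q$ is not tied with $y$ at a dense set of $J\in H_d$. Suppose $q\succ_J y$. For nearby $J'$ with $d\cdot J'>0$, we have $q\succ_{J'}y\succ_{J'}r$ for all $r\in R\setminus\{y\}$. Letting $J'\to J$ gives the first alternative in (4). Similarly, $y\succ_J q$ gives the second. Thus (4) holds for all $J\in H_d$.

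Each point of $\partial R\setminus\{y\}$ is a limit of such points $q$, and $y$ satisfies (4) trivially. Hence (4) holds on $\partial R\times H_d$.

Take a countable dense subset $D$ of $\partial R$. By Baire's theorem, some $J\in H_d$ ties two members of $D$ only if they are tied throughout $H_d$. Members of $D$ that satisfy the same alternative in (4) are tied at $J$. So $D$ lies in two lines, and $\partial R$ is thin.

By (D2), either $R=X$ or $R$ has empty interior. B2(b), applied to $y$, excludes $R=X$. Therefore $R=\partial R$. □

**Lemma 4.** *For every $I\in K$, the relation $\succsim_I$ is transitive.*

**Proof:** Suppose that $z\succ_I x$ and that the closed set $S=\{y:x\succsim_I y\succsim_I z\}$ is non-empty. Every $y\in S$ satisfies

$$d^{yx}=d^{yz},\qquad d^{yx}\cdot I=0.\tag{5}$$

Otherwise a small change in $I$ would make both $d^{xy}$ and $d^{yz}$ positive, giving a strict cycle.

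Fix $y\in S$, and suppose $z\succ_I p\succ_I x$. For $J$ near $I$, we have $y\succ_J z\succ_J p$ if $d^{yx}\cdot J>0$, and $p\succ_J x\succ_J y$ if $d^{yx}\cdot J<0$. Hence $p\in R(y,d^{yx})$. The set of such $p$ is open and thin, so it is empty.

Consequently, $X\setminus S$ is the disjoint union of the non-empty open sets $\{p:p\succ_I x\}$ and $\{p:z\succ_I p\}$. By (D1)–(D3), $S$ contains a connected set $S'$ that is not thin.

Suppose $d^{yx}\ne d^{y'x}$ for some $y,y'\in S'$. By (5), some $J$ near $I$ satisfies $y\succ_J x\succ_J y'$ and $z\succ_J x$. Some memory $M$ does the same. No point of $S$ is tied with $x$ under $M$, since by (5) it would also be tied with $z$. Comparison with $x$ under $M$ thus disconnects $S'$, which is impossible.

So $d^{yx}$ is constant on $S'$, and $S'\subset R(x,d^{xy})$ for any $y\in S'$. This contradicts Lemma 3. □

Each $\succsim_I$ now has a continuous utility $u_I$. We call its values *levels* and its level sets *classes*. By (D2), if $Y$ is connected and open and $r$ is interior to $u_I(Y)$, then $Y\cap u_I^{-1}(r)$ is not thin. If $u_I$ is constant on $Y$, then $Y$ itself lies in a class. In either case, every non-empty open set meets some class in a set that is not thin.

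**Step 4: Ties produce diversity.**

For a reversible pair $a,b$, let $L(a,b)$ be the set of points tied with $a$ throughout $H_{d^{ab}}$. By Lemma 4 it is a closed line. It consists of those $x$ for which $d^{xa}$ is a multiple of $d^{ab}$.

**Lemma 5.** *If $a\ne b$, the points $a,b,x$ are tied at $I\in K$, and $x\notin L(a,b)$, then $\{x,a,b\}$ is diverse.*

**Proof:** The vectors $d^{xa}$ and $d^{ab}$ are independent and vanish at $I$. Their values near $I$ therefore fill a neighborhood of the origin in $\mathbb R^2$. By Lemma 4, $d^{xb}$ vanishes wherever both do in $K$, so it is a linear combination of them. It is positive wherever one is positive and the other is zero, so both coefficients are positive. All six orderings thus appear near $I$, and hence under memories. □

We will repeatedly use the following consequence.

**Extension principle.** *Let $C$ be a class, and let $A\subset C$ be either not thin, or infinite and 3-diverse. Given finitely many finite 3-diverse subsets of $C$, some new point of $A$ can be added to each of them while preserving 3-diversity.*

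Indeed, one need only avoid finitely many points and closed lines, and these cannot cover $A$.

**Lemma 6.** *Every 3-diverse set with at least three elements can be fitted.*

**Proof:** By Lemma 1, it suffices to consider a quadruple $Q$ whose vectors span a plane $V$. Let $K_V$ be the set of $J\in K$ that annihilate $V$. It is non-empty: the cone $\Gamma$ of a diverse triple is the whole plane, so adding a suitable finitely supported non-negative vector to $\omega$ ties a triple in $Q$.

Let $P$ be the closed set of points tied with the members of $Q$ throughout $K_V$. Then $d^{pp'}\in V$ for $p,p'\in P$, while $d^{pq}\notin V$ for $p\notin P$ and $q\in Q$.

We have $P\ne X$. Indeed, at any $I\in K\setminus K_V$ some class contains a diverse triple. If this triple lay in $P$, its vectors would span $V$ and vanish at $I$.

Suppose $P$ has non-empty interior. Then $\partial P$ is not thin, by (D2). The extension principle gives $p\in\partial P\setminus Q$ such that $Q\cup\{p\}$ is 3-diverse. Move $p$ slightly out of $P$. The set remains 3-diverse and now has rank three, so Lemma 1 applies.

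Otherwise, any $q\in Q$ is a limit of points $q_n\notin P$. Fit the triple $Q\setminus\{q\}$. For large $n$, adding $q_n$ to this triple gives a 3-diverse set of rank three. So the triangulations of $q_n$ from the three pairs of the triple coincide. By continuity, the same holds for $q$. □

**Step 5: Charts for a fixed weight.**

Let $Z=\{(x,y,J)\in X^2\times K:x\approx_J y\}$, a closed set. A partially defined map $\phi$ is *correct* at a point of $Z$ if, for all nearby $(x,y,J)\in Z$, it is defined at $x$ and $y$ and fits $(x,y)$. The points at which $\phi$ is correct form an open subset of $Z$.

An *$I$-chart* on an open set $W$ is a map $W\to\mathbb R^T$ that is correct at every $(x,y,I)\in Z$ with $x,y\in W$.

If distinct points are tied at $I$, they are strictly ranked in both ways arbitrarily near $I$. By Lemma 2 and linear interpolation, every nearby pair is then tied at some weight near $I$. Therefore:

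$$\text{an $I$-chart fits all pairs near any pair of distinct points of $W$ tied at $I$.}\tag{6}$$

Every non-empty open set contains such a pair, so a chart is constant on no such set. Hence a homothety that relates two charts on a non-empty open set is unique.

An *$I$-slab* is a set $Y\cap u_I^{-1}(\Lambda)$, where $Y$ is connected and open and $\Lambda\subset u_I(Y)$ is a non-empty open interval. Let $X_I$ be the set of points that are neither best nor worst at $I$. If non-empty, it is a slab.

**Lemma 7.** *Any two $I$-charts on an $I$-slab $W$ are homothetic. An $I$-chart on $W$ with values in $E$ is continuous.*

**Proof:** Let $x_0,y_0\in W$ have the same level, possibly with $x_0=y_0$. Choose two further points $a,b\in W$ at that level such that $\{x_0,y_0,a,b\}$ is 3-diverse. By (6), near $x_0$ and $y_0$ every chart is the triangulation from its values at $a,b$. This proves continuity.

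It also shows that two charts are related by one homothety near both $x_0$ and $y_0$. This homothety is thus locally constant on $W$ and depends only on the level. Given $r<r'$ in $\Lambda$, a path in $Y$ from level $r$ to level $r'$ has a subpath that joins these levels and stays between them. The subpath lies in $W$, so the homothety is the same at both levels. □

**Lemma 8.** *For every $I\in K$ there is an $I$-chart $\phi_I:X_I\to E$.*

**Proof:** Fix a class $C\subset X_I$, of level $r$. We first construct a map $\phi$ near $C$.

By the extension principle, $C$ contains an infinite 3-diverse set $A$. Fit $A$ by a map into $E$, using Lemma 6. For distinct $a,b\in A$, let $D_{ab}$ be the open set of points forming a diverse triple with $a,b$. Let $\phi_{ab}$ be the triangulation from $a,b$ on $D_{ab}$.

Suppose $x_0\in C\cap D_{ab}\cap D_{a'b'}$. Choose new points $p,q\in A$ such that both $\{x_0,a,b,p,q\}$ and $\{x_0,a',b',p,q\}$ are 3-diverse. They remain so when $x_0$ is replaced by a nearby point $x$. Lemma 6 and the uniqueness in Lemma 1 give

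$$\phi_{ab}(x)=\phi_{pq}(x)=\phi_{a'b'}(x).$$

Thus the triangulations defined at a point of $C$ agree pairwise near that point.

For any three points $a,b,c\in A$, the sets $D_{ab},D_{ac},D_{bc}$ cover $C$. This follows from Lemma 5, since $L(a,b)\cap L(a,c)=\{a\}\subset D_{bc}$. Choose three closed subsets of $X$, one inside each of these sets, whose interiors still cover $C$. Define $\phi(x)$ by the triangulation belonging to the first closed set that contains $x$. Near any $x_0\in C$, only closed sets containing $x_0$ are involved. So $\phi$ agrees near $x_0$ with each triangulation defined at $x_0$.

We claim that $\phi$ is correct at $(x_0,y_0,I)$ for all $x_0,y_0\in C$. Let $(x,y,J)\in Z$ be nearby, with $x\ne y$. By Lemma 6, it suffices to find $a,b\in A$ such that $\{x,y,a,b\}$ is 3-diverse and $\phi=\phi_{ab}$ at $x$ and $y$.

If $x_0\ne y_0$, choose new points $a,b\in A$ with $\{x_0,y_0,a,b\}$ 3-diverse. Both requirements then hold nearby.

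If $x_0=y_0$, choose new points $a_1,a_2,a_3\in A$ with $\{x_0,a_1,a_2,a_3\}$ 3-diverse. The unit vectors $d^{x_0a_i}$ are pairwise independent. So there is $\delta>0$ such that, for all $x$ near $x_0$, any one-dimensional subspace of $E$ is at distance at least $\delta$ from two of the three vectors $d^{xa_i}$. Apply this to $\mathbb R d^{xy}$. For each of the two indices, the Hahn–Banach theorem gives $G_i\in E^*$ with

$$d^{xy}\cdot G_i=0,\qquad d^{xa_i}\cdot G_i=1,\qquad\|G_i\|\le1/\delta.$$

As $(x,J)\to(x_0,I)$, we have $d^{xa_i}\cdot J\to0$. Hence $J-(d^{xa_i}\cdot J)G_i$ lies in $K$ when $(x,J)$ is close enough to $(x_0,I)$. This weight ties $x$, $y$ and $a_i$, so that triple is diverse by Lemma 5. The triples $\{x,a_i,a_j\}$ and $\{y,a_i,a_j\}$ are diverse by openness. The two selected points can therefore serve as $a,b$, which proves the claim.

Now let $Y$ be connected and open with compact closure, and let $r$ be interior to $u_I(Y)$. The points $(x,y,I)\in Z$ with $x,y\in\overline Y$ at which $\phi$ is not correct form a compact set that misses level $r$. So $\phi$ is a chart on $Y\cap u_I^{-1}(\Lambda)$ for some open interval $\Lambda$ around $r$.

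Cover the interior of $u_I(Y)$ by a chain of open intervals, each carrying such a chart, in which only consecutive intervals overlap. By Lemma 7, the charts can be adjusted successively to agree on the overlaps. Tied points have the same level, so the union is a chart.

Finally, exhaust $X$ by an increasing sequence of such sets $Y$. By Lemma 7, each chart can be made to extend the previous one. □

**Step 6: Changing the weight.**

**Lemma 9.** *For all $I,J\in K$, the maps $\phi_I$ and $\phi_J$ are homothetic on $X_I\cap X_J$.*

**Proof:** We first prove a local statement. *If $F\subset X_I$ is finite, then for all $J$ near $I$ we have $F\subset X_J$, and $\phi_I,\phi_J$ are homothetic on $F$.*

Choose $p,q\in X_I$ with $p$ strictly above $F$ and $q$ strictly below it at $I$. Choose a connected open $Y\supset F\cup\{p,q\}$ with compact closure. For $J$ near $I$, the set

$$W_J=\{y\in Y:p\succ_J y\succ_J q\}$$

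is a $J$-slab containing $F$.

Moreover, $\phi_I$ is a $J$-chart on $W_J$ for $J$ near $I$. If not, it would fail to be correct at points $(x_n,y_n,J_n)\in Z$ with $J_n\to I$ and $x_n,y_n\in W_{J_n}$. A subsequence converges to some $(x,y,I)\in Z$ with $p\succsim_I x\succsim_I q$. But $\phi_I$ is correct there, and correctness is an open property. Lemma 7 now proves the local statement.

Next let $I,J$ be arbitrary, and take finitely many non-empty open subsets of $O=X_I\cap X_J$. In each, choose three distinct points tied at $I$. Choose $J'\in K$ that ranks each of these triples strictly. Take it so close to $J$ that all the chosen points lie in $X_G$ for every $G$ in the segment $[J',J]$.

By linearity, the middle member of a triple at $J'$ is its middle member throughout $(I,J']$. It also lies in $X_I$. The set $F$ of middle members therefore lies in $X_G$ for every $G$ on the path from $I$ through $J'$ to $J$. By the local statement, $\phi_I$ and $\phi_J$ are homothetic on $F$.

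Thus every finite subset of $O$ can be approximated by sets on which the two maps are homothetic. Fix $a,b,a',b'\in O$ with $\phi_I(a)\ne\phi_I(b)$ and $\phi_J(a')\ne\phi_J(b')$. For $x\in O$, approximate $\{a,b,a',b',x\}$. By continuity, the homotheties converge to a map $e\mapsto\lambda e+\beta$ with $\lambda\ge0$ that relates $\phi_I$ to $\phi_J$ at these five points. The values at $a,b$ determine this map independently of $x$. The values at $a',b'$ force $\lambda>0$. □

Fix a countable dense subset of $X$, and call $I\in K$ *generic* if it ties no two of its points. Generic weights are dense in $K$, by Baire's theorem. For generic $I$, the set $X_I$ is open and dense.

These sets cover $X$. Indeed, if $y\succ_M x\succ_M z$, the same holds at $M+\eta\omega$ for small $\eta>0$, and hence at a generic weight.

Normalize every generic chart to agree with one fixed generic chart. Any two of them then agree on a non-empty open set. By Lemma 9, they agree wherever both are defined. Their union is a continuous map $v:X\to E$. Write $v(x,t)=v(x)(t)$.

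**Step 7: The map $v$ represents the rankings.**

Let $I$ be generic and put $f(x)=v(x)\cdot I$. Since $v$ fits tied pairs in $X_I$, we have $f=g\circ u_I$ on $X_I$ for some function $g$.

Let $r\in u_I(X_I)$. Apply (6) to pairs at level $r$. It shows that $f(x)-g(r)$ has the sign of $u_I(x)-r$ on a neighborhood of that class. Take a path from below level $r$ to above it. By compactness, its points at levels close to $r$ lie in this neighborhood. So $g(r')-g(r)$ has the sign of $r'-r$ for all $r'$ near $r$. As $r$ is arbitrary, $g$ is strictly increasing.

If $x\succ_I y$ for any $x,y\in X$, choose $p,q$ with $x\succ_I p\succ_I q\succ_I y$. Density of $X_I$ and continuity give $f(x)\ge f(p)>f(q)\ge f(y)$. Thus, for all generic $I$,

$$d^{xy}\cdot I>0\ \Longrightarrow\ (v(x)-v(y))\cdot I>0 .$$

Generic weights are dense, so this has two consequences. First, $v$ fits every reversible pair. Second, $d^{xy}\ge0$ implies $v(x)\ge v(y)$ coordinatewise.

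For the non-reversible pairs, it remains to show that strict inequalities appear in the right coordinates. Fix a type $t$. Let $f_1$ be a continuous utility for $\succsim_t$, and let $f_2=v(\cdot,t)$. These functions order every reversible pair identically, and they order no pair in strictly opposite ways.

Suppose $f_i(x)>f_i(y)$ but $f_j(x)=f_j(y)$, where $\{i,j\}=\{1,2\}$. Then $f_j$ is constant on the open set

$$U=\{p:f_i(y)<f_i(p)<f_i(x)\}.$$

Hence $f_i$ ties every reversible pair in $U$. Choose $r$ strictly between $f_i(y)$ and $f_i(x)$. The set $S=\partial\{f_i>r\}\subset U$ disconnects $X$, so it is uncountable by (D1) and (D2).

No $p\in S$ is reversible with a point of $U$. Otherwise all nearby points would be reversible with that point too, and $f_i$ would be constant near $p$. Thus, for a fixed $I\in K$, $p$ is tied at $I$ with no other point of $U$. A connected open neighborhood of $p$ remains connected when $p$ is removed, so $p$ is a strict local extremum of $u_I$. But a function on a second countable space has only countably many strict local extrema. This is a contradiction.

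Therefore $v(\cdot,t)$ represents $\succsim_t$. For a non-reversible pair, $v(x)-v(y)$ thus has the same coordinatewise signs as $d^{xy}$. This proves $(*)$ for all non-empty memories.

Every point lies in some $X_I$, and so belongs to a reversible pair. Reversibility is open, and reversible pairs are tied under the empty memory. The indifference classes of the empty memory are therefore open. Since $X$ is connected, there is only one, as $(*)$ requires.

Finally, any other representing matrix fits all reversible pairs, and so is an $I$-chart for every $I$. By Lemma 7 it is homothetic to $v$ on each generic $X_I$. These sets cover $X$ and overlap pairwise, so the homothety is the same on all of them. This proves essential uniqueness. □

### Proof of Proposition 3

(a) GS give a non-representable family on four eventualities satisfying A1–A3, in the proof of their Proposition 2. Its six separating vectors are

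$$(-1,1,0),\ (0,-1,1),\ (1,0,-1),\ (2,-3,1),\ (1,2,-3),\ (3,-1,-2).$$

They are pairwise independent, and all vanish at $(1,1,1)$. So every triple is diverse and exactly 12 orderings occur.

(b) and (c) Take four types $\pm1,\pm2$, and put $m_i=M(+i)-M(-i)$. Rank $x\in\mathbb R^2$ by

$$\kappa\, m_1x_1+m_2x_2,\qquad \kappa=\begin{cases}2&\text{if }m_1m_2<0,\\ 1&\text{otherwise.}\end{cases}$$

A1, B1 and B2 hold. Every pair is reversible, and every non-collinear triple is diverse.

Let $x-y=(a,b)$. The value of $\kappa$ matters only when $am_1$ and $bm_2$ have opposite signs. So the comparison is given by the sign of $2am_1+bm_2$ if $ab>0$, and by the sign of $am_1+bm_2$ otherwise. Hence A2 and A3 hold.

A representation would map the corners of the unit square, in the coordinates dual to $m$, to the corners of a rectangle with sides $\alpha,\beta>0$. One diagonal forces $\alpha=\beta$, and the other forces $\alpha=2\beta$. This contradiction proves (c). Restricting the rankings to the circle through the four corners proves (b).

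(d) Adding $k-2$ ignored coordinates to the last example gives a counterexample that satisfies B2(b).

For one that satisfies B2(a), let $X=\mathbb R^k$ with types $\pm1,\dots,\pm k$. Rank the non-zero points by the matrix

$$v(x,\pm i)=1/\|x\|\pm x_i .$$

Put the origin strictly first under every non-empty memory, and let the empty memory tie everything. A1–A3 and B1 hold. By the uniqueness in Theorem 2, applied to $\mathbb R^k\setminus\{0\}$, every column of a representing matrix would be unbounded above. No real entry could then be assigned to the origin. □

### Proof of Proposition 4

The matrix $\log p$ represents the rankings, so A1–A3 and B1 hold. The distributions are distinct and have total mass one, so every pair is reversible.

No three rows are collinear. Otherwise one density would equal $p(\cdot\mid y)^\theta p(\cdot\mid z)^{1-\theta}$ with $0<\theta<1$ and $y\ne z$. By Hölder's inequality, this function has integral less than one.

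Let $x,y,z$ be distinct, and suppose that $x$ is never strictly between $y$ and $z$. Then $(d^{xy}\cdot M)(d^{xz}\cdot M)\ge0$ for all $M$. On any finite set of types where $d^{xy}$ takes both signs, this inequality extends to the positive orthant. It forces $d^{xz}$ to vanish on an open part of the kernel of $d^{xy}$. The two vectors are therefore proportional, so the three rows are collinear, a contradiction.

Thus each member of each triple is sometimes strictly in the middle. This gives B2 and B3.

Under concavity, the midpoint of two parameters is never ranked strictly below both, so 3-diversity fails. □
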